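\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\begin{document}
\title[Trace moments and minimum norm]{Trace moments and the minimum norm of a sum of independent random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $S$ be a sum of independent, finitely valued, positive semidefinite random matrices $X_k$. By the moment method, some outcome of $S$ has norm at most $(\sum_k\E\tr X_kS^{p-1})^{1/p}$. We prove that if every $\E X_k$ has rank at most $r$ and $p\geq1+\log r$, then the sum over $k$ can be replaced by a maximum, at the price of a universal factor and an additive term $\|\E S\|$. A refinement determines the asymptotically optimal Kadison--Singer bound for large rank: if the $X_k$ are contractions of rank at most $r$ and $\|\E S\|\leq1$, then some outcome has norm at most $(1+o(1))\log r/\log\log r$.
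\end{abstract}
\maketitle

\section{Main results}
Throughout, $X_1,\ldots,X_N$ are independent, positive semidefinite $n\times n$ random matrices, each taking finitely many values. We write $S_A=\sum_{k\in A}X_k$ and $S=X_1+\cdots+X_N$. The letter $C$ denotes a universal constant.

\begin{theorem}\label{main}
Suppose that $\rank\E X_k\leq r$ for all $k$. Let $p\geq1$ and $t>0$ be such that $\|\E S\|\leq t$ and
\begin{equation}\label{hyp}
\E\tr S_A^p\leq|A|\,t^p\qquad\text{for all }A\subset\{1,\ldots,N\}.
\end{equation}
Then, with positive probability,
\[\|S\|\leq C\left(1+\frac{\log r}{p}\right)t.\]
\end{theorem}

To interpret this, note that
\begin{equation}\label{sub}
\tr S_A^p\leq\tr S_AS^{p-1}.
\end{equation}
For $p\leq2$ this is operator monotonicity, and for $p\geq2$ it is Jensen's inequality in an eigenbasis of $S_A$. So if $p\geq1+\log r$, then with positive probability
\begin{equation}\label{local}
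\|S\|\leq C\left(\|\E S\|+\max_k\big(\E\tr X_kS^{p-1}\big)^{1/p}\right).
\end{equation}
The usual moment method uses $\E\tr S^p=\sum_k\E\tr X_kS^{p-1}$ instead of the maximum. Thus \eqref{local} is to the moment method what the Lov\'asz local lemma is to the union bound. Moments of order $\log r$ take over the role of moments of order $\log n$, and they may be estimated by any method.

The factor $C$ can be brought down to $1+\epsilon$ if the moments are computed for a bounded number of copies of $S$.

\begin{theorem}\label{sharp}
For every $\epsilon\in(0,1)$ there is an integer $b$ with the following property. Suppose that $\rank\E X_k\leq r$ for all $k$, and let $p\geq\max(b,\epsilon\log r)$. Let $Y_1,\ldots,Y_N$ be independent, where $Y_k$ is the sum of $b$ independent copies of $X_k$. We allow $Y_k$ to be replaced by $0$ on an event of probability less than $1/b$ determined by these copies. Put $T=\sum_kY_k$. If $t>0$ satisfies
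\[\|\E T\|\leq t\qquad\text{and}\qquad\max_k\E\tr Y_kT^{p-1}\leq t^p,\]
then $\|S\|\leq(1+\epsilon)t$ with positive probability.
\end{theorem}

Boedihardjo \cite{Boedihardjo} found the largest possible value of $\E\tr S^p$, for integer $p$, given bounds on $\|X_k\|$ and $\|\E X_k\|$. For $n$ contractions with $\|\E X_k\|=1/n$, his theorem leads to a norm of order $\log n/\log\log n$. For the best outcome, we can replace the dimension by the rank and identify the constant. In the next two corollaries the rank of $\E X_k$ is unrestricted.

\begin{corollary}\label{kappa}
Let $\kappa(r)$ be the least number such that $\|S\|\leq\kappa(r)$ with positive probability whenever $\|\E S\|\leq1$, $\|X_k\|\leq1$ and $\rank X_k\leq r$ for all $k$. Then
\[\kappa(r)=(1+o(1))\frac{\log r}{\log\log r}\qquad(r\to\infty).\]
\end{corollary}

The solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS} gives $\kappa(1)\leq4$. Cohen \cite{Cohen} and Br\"and\'en \cite{Branden} proved $\kappa(r)\leq(1+\sqrt r)^2$. Recently Kathuria \cite{Kathuria} showed that positive semidefinite matrices of rank at most $r$ and norm at most $\epsilon$ that sum to $I$ have a signed sum of norm $O(\sqrt{\epsilon\log2r})$; see also \cite{Walk}. Repeated halving with such a bound leads to the order $\log r$. For diagonal matrices, the order $\log r/\log\log r$ is known from the local lemma \cite{LLRS,HS}.

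The matrix bounds just quoted involve only ranks, traces, norms and means. Moments also record the relative position of the summands, which gives the following results.

\begin{corollary}\label{subsums}
Suppose that $\rank X_k\leq r$ for all $k$, and that $\|S_A\|\leq\beta$ almost surely whenever $|A|\leq1+\log r$. Then $\|S\|\leq C(\|\E S\|+\beta)$ with positive probability.
\end{corollary}

\begin{corollary}\label{paving}
For every $\epsilon>0$ there are $\ell\in\mathbb N$ and $\gamma>0$ with the following property. Let $H_1,\ldots,H_s$ be Hermitian $N\times N$ contractions whose entries have modulus at most $\gamma/\log2s$. Then there is a partition of $\{1,\ldots,N\}$ into at most $\ell$ sets such that all the corresponding diagonal blocks of all the $H_i$ have norm at most $\epsilon$.
\end{corollary}

Here $\ell$ depends on neither $N$ nor $s$. For general matrices with zero diagonal, the number of blocks must grow linearly in $s$ \cite{RS}. The paving theorem of Bourgain and Tzafriri \cite{BT} asks for entries that are small compared with $1/\log N$. The order $1/\log2s$ in Corollary \ref{paving} is optimal, as we show after its proof.

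We do not know whether the factor $1+(\log r)/p$ in Theorem \ref{main} is necessary in general. For $p=1$ it is not, by Lemma \ref{CB} below.

To prove Theorem \ref{main}, we shrink the summands by random weights so that the norm is always bounded and no summand has much influence on the weights. A rearrangement argument then produces a good outcome. That argument (Lemma \ref{sort}) adapts to general alphabets the splitting step of Karingula and Lovett \cite{KL}, which comes from the work of Guo, Fang and Lu \cite{GFL} on the Koml\'os problem. For a related approach to the Kadison--Singer problem, see \cite{AS}. Lemma \ref{delete} is a variant of the barrier method of \cite{BSS,SV}. The theorem of Cohen and Br\"and\'en is used for Theorem \ref{sharp} and the corollaries, but not for Theorem \ref{main}.

\section{Proof of the main results}
Inequalities between matrices refer to the semidefinite order. We write $|\cdot|$ for the Euclidean norm of a vector and $|\cdot|_2$ for the Hilbert--Schmidt norm. If $X\geq0$ and $P$ is an orthogonal projection, then
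\begin{equation}\label{pinch}
X\leq2PXP+2P^\perp XP^\perp,\qquad P^\perp XP^\perp\leq2X+2PXP.
\end{equation}
If $g$ is a vector valued function of independent variables, then $g^{(k)}$ denotes its value after the $k$th variable has been replaced by an independent copy. For every $g^-$ that does not depend on the $k$th variable,
\begin{equation}\label{var}
\E|g-g^{(k)}|^2\leq2\,\E|g-g^-|^2.
\end{equation}

\begin{lemma}\label{delete}
Suppose that $\E S\leq I$, and let $p\geq1$. Then there is a random set $J\subset\{1,\ldots,N\}$, which may use additional randomness, such that $S_J\leq16I$ and $\E|J^c|\leq9\,\E\tr S^p$.
\end{lemma}
\begin{proof}
For $x<4$ put $f(x)=\max(0,-\log(4-x))$. This function is convex and nondecreasing, vanishes for $x\leq3$, and has the subgradient $f'(x)=\one_{x>3}/(4-x)$.

Put the summands in uniformly random order and examine the first $h\leq\lceil N/2\rceil$ of them. Start with $H_0=0$. At step $i$, given $H_{i-1}<4I$, let $X$ be the next summand and set
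\[B=H_{i-1}-\tfrac8NI,\qquad P=\one_{(1,4)}(B),\qquad y=\tr XP(4I-B)^{-1}.\]
If $\|X\|\leq1$ and $y\leq1/4$, keep $X$ and put $H_i=B+X$. Otherwise discard $X$ and put $H_i=B$.

Suppose that $X$ is kept. Using subscripts for compressions, \eqref{pinch} gives
\[H_i\leq(B_P+2X_P)\oplus(B_{P^\perp}+2X_{P^\perp}).\]
The second block is at most $3I$. The matrix $Z=2(4I-B_P)^{-1/2}X_P(4I-B_P)^{-1/2}$ has trace $2y\leq1/2$. Hence the first block is less than $4I$, and so is $H_i$. Since $f(x)$ and $-\log(4-x)-f(x)$ are both nondecreasing,
\begin{align*}
\tr f(H_i)-\tr f(B)&\leq\tr f(B_P+2X_P)-\tr f(B_P)\\
&\leq-\log\det(I-Z)\leq-\log(1-2y)\leq4y.
\end{align*}
Therefore, whether or not $X$ is kept,
\[\tr f(H_i)+\one_{X\text{ is discarded}}\leq\tr f(B)+4y+\one_{\|X\|>1}.\]

Given the previous steps, the expectation of $X$ is at most $\frac1{N-i+1}\E S\leq\frac2NI$. So the conditional expectation of $4y$ is at most
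\[\tfrac8N\tr P(4I-B)^{-1}\leq\tfrac8N\big(\tr f'(B)+\rank P\big).\]
By convexity, $\tr f(B)+\frac8N\tr f'(B)\leq\tr f(H_{i-1})$. Also $\rank P\leq\tr S^p$, because $B\leq S$. Summing over $i$, the expected number of discards is at most $\frac{8h}N\E\tr S^p$ plus the expected number of examined summands of norm greater than $1$. The kept summands add up to $H_h+\frac{8h}NI\leq(4+\frac{8h}N)I$.

Run this procedure on the first $\lceil N/2\rceil$ summands, and separately on the last $\lfloor N/2\rfloor$ summands in reverse order. Let $J$ consist of all kept indices. The lemma follows, since by \eqref{sub} the number of summands of norm greater than $1$ is at most $\sum_k\tr X_k^p\leq\tr S^p$.
\end{proof}

A \emph{thinning} is a function $z=(z_1,\ldots,z_N)$ of $(X_1,\ldots,X_N)$ with values in $[0,1]^N$. Its cost at $k$ is
\[\cost_k(z)=\E(1-z_k)+\E|z-z^{(k)}|^2.\]
The cost of the coordinatewise minimum of two thinnings is at most the sum of their costs.

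\begin{lemma}\label{project}
Suppose that $\E S\leq I$, and let $p\geq1$. Then there is a thinning $z$ such that $\sum_kz_kX_k\leq32I$ and $\sum_k\cost_k(z)\leq54\,\E\tr S^p$.
\end{lemma}
\begin{proof}
Let $z$ be the point nearest to $(1,\ldots,1)$ in the closed convex set
\[K=\Big\{x\in[0,\infty)^N:\sum_kx_kX_k\leq32I\Big\}.\]
Then $z\in[0,1]^N$. Put $y_k=1-z_k$, so that $\langle y,x-z\rangle\leq0$ for all $x\in K$. Taking $x=2\cdot\one_J$, with $J$ from Lemma \ref{delete}, we get $2\sum_{k\in J}y_k\leq\sum_ky_k$. Hence $\sum_ky_k\leq2\sum_{k\notin J}y_k\leq2|J^c|$.

Fix $k$, and let $z'$ be the point nearest to $(1,\ldots,1)$ in $K\cap\{x_k=0\}$. It does not depend on $X_k$. The optimality conditions for $z$ and $z'$ give
\[\sum_{l\neq k}(1-z_l)(z_l'-z_l)\leq y_kz_k,\qquad\sum_{l\neq k}(1-z_l')(z_l-z_l')\leq0.\]
Adding them yields $\sum_{l\neq k}(z_l-z_l')^2\leq y_kz_k$. So $|z-(z'+e_k)|^2\leq y_kz_k+y_k^2=y_k$, where $e_k$ is the $k$th unit vector. By \eqref{var}, $\cost_k(z)\leq3\E y_k$. Now sum over $k$.
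\end{proof}

The next lemma passes from the total cost to the cost at each index.

\begin{lemma}\label{uniform}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Under the assumptions of Theorem \ref{main}, there are a finitely valued random variable $\theta$, independent of the $X_k$, and thinnings $z^\theta$ such that
\[\Big\|\sum_kz_k^\theta X_k\Big\|\leq C_\delta\Big(1+\frac{\log r}p\Big)t,\qquad\max_k\E_\theta\cost_k(z^\theta)\leq\delta.\]
\end{lemma}
\begin{proof}
Rescale so that $t=\delta/432$. In particular, $\E S\leq I$. Put
\[R=4^p,\qquad w=4+\Big\lceil\frac1p\log_2\frac{216r}\delta\Big\rceil.\]
The cost vectors of the thinnings with $\sum_kz_kX_k\leq384(w+1)I$ form a compact subset of $\R^N$. We must show that its convex hull meets $(-\infty,\delta]^N$. By strict separation, it suffices to find, for any $\lambda_1,\ldots,\lambda_N>0$ with sum $1$, one such thinning with $\sum_k\lambda_k\cost_k(z)\leq\delta$.

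Let $Q_k$ be the projection onto the range of $\E X_k$, which contains the range of $X_k$. Put $\Lambda=\sum_k\lambda_kQ_k$, so that $\tr\Lambda\leq r$. Restricting to the range of $\Lambda$, we may assume that it is invertible. For $i,j\in\mathbb Z$ define
\begin{gather*}
A_j=\{k:R^j\leq\lambda_k<R^{j+1}\},\qquad M_j=\E S_{A_j},\qquad P_i=\one_{[R^i,R^{i+1})}(\Lambda),\\
Z_j=\sum_{i:|i-j|\leq w}P_i,\qquad W_j=\sum_{i:|i-j|>w}2^{-|i-j|}P_i,\qquad U_j=Z_j^\perp M_jZ_j^\perp+W_j.
\end{gather*}
Negative powers of $W_j$ and $U_j$ are taken on the range of $Z_j^\perp$ and extended by zero.

For each nonempty $A_j$, apply Lemma \ref{project} to $(X_k)_{k\in A_j}$ with exponent $p$, and to $(U_j^{-1/2}X_kU_j^{-1/2})_{k\in A_j}$ with exponent $1$. Let $(z_k)_{k\in A_j}$ be the minimum of the two thinnings. It depends only on the summands in $A_j$. With $S_j'=\sum_{k\in A_j}z_kX_k$, we have $S_j'\leq32I$ and $Z_j^\perp S_j'Z_j^\perp\leq32U_j$. Since $U_j\geq W_j$,
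\begin{equation}\label{layer}
\sum_{k\in A_j}\cost_k(z)\leq54\big(|A_j|t^p+\tr M_jW_j^{-1}\big).
\end{equation}

By \eqref{pinch},
\[S_j'\leq64(Z_j+U_j)\leq64(3Z_j+2M_j+W_j).\]
Now $\sum_jZ_j=(2w+1)I$, $\sum_jM_j\leq I$ and $\sum_jW_j\leq I$. Hence $\sum_kz_kX_k\leq384(w+1)I$.

It remains to bound the cost. Note that $\sum_jR^j|A_j|\leq1$. Let $d>w$. Since $M_j\leq I$ and $P_i\leq R^{-i}\Lambda P_i$,
\[\sum_jR^{j+1}\tr M_jP_{j+d}\leq R^{1-d}\tr\Lambda\leq rR^{1-d}.\]
For $k\in A_j$ we have $\E X_k\leq Q_k\leq R^{-j}\Lambda$. So $P_{j-d}Q_kP_{j-d}$ has norm at most $R^{1-d}$, and its rank is at most $r$. Therefore
\[\sum_jR^{j+1}\tr M_jP_{j-d}\leq\sum_jR^{j+1}|A_j|\,rR^{1-d}\leq rR^{2-d}.\]
Combining these bounds with \eqref{layer} and $2/R\leq2^{-p}$, we obtain
\begin{align*}
\sum_k\lambda_k\cost_k(z)&\leq54Rt^p+108\,rR^2\sum_{d>w}(2/R)^d\\
&\leq54(4t)^p+108\,r\,2^{(4-w)p}\leq\delta.\qedhere
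\end{align*}
\end{proof}

In the next two lemmas, $q\geq1$ is an integer, $\mathcal A_1,\ldots,\mathcal A_N$ are finite alphabets, $\Omega_k=\mathcal A_k^q$ is the set of words of length $q$, and $\Omega=\prod_k\Omega_k$. For $\eta\in\Omega$, we write $\eta^{k\to y}$ for the result of replacing $\eta_k$ by $y$.

\begin{lemma}\label{sort}
Let $U$ be a measure space, give $\Omega$ the counting measure, and let $\nu$ be a probability density on $\Omega\times U$. Suppose that for all $k$,
\[\Delta_k(\nu):=\frac1{2|\Omega_k|}\sum_{\eta\in\Omega}\sum_{y\in\Omega_k}\int_U|\nu(\eta,u)-\nu(\eta^{k\to y},u)|\,du\leq\delta.\]
Then there are letters $a_k\in\mathcal A_k$ and a random pair $(\eta',u')$ such that $\nu(\eta',u')>0$ almost surely, the law of $u'$ is the $U$-marginal of $\nu$, and
\[\PP(a_k\text{ occurs in }\eta_k')\geq\frac q{q+1}-\delta\qquad\text{for all }k.\]
\end{lemma}
\begin{proof}
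We use induction on $N$, for all $U$ at once. The case $N=0$ is trivial. Write $\eta=(\xi,\eta_N)$ and $D=|\Omega_N|$. For $1\leq i\leq D$, let $\nu^*(\xi,i,u)$ be the $i$th largest of the numbers $\nu(\xi,y,u)$, $y\in\Omega_N$. We regard $\nu^*$ as a density on $(\prod_{k<N}\Omega_k)\times U^*$, where $U^*=\{1,\ldots,D\}\times U$. Decreasing rearrangement is a contraction in $\ell_1^D$, so $\Delta_k(\nu^*)\leq\delta$ for $k<N$. The induction hypothesis provides $a_1,\ldots,a_{N-1}$ and a random triple $(\xi',i',u')$. The law of $(i',u')$ is the $U^*$-marginal of $\nu^*$, so $u'$ has the required law.

Let $\bar\nu(\xi,u)$ be the average of $\nu(\xi,y,u)$ over $y$. The total variation distance from the law of $i'$ to the uniform law is at most
\[\frac12\sum_{\xi,i}\int|\nu^*-\bar\nu|\,du=\frac12\sum_{\xi,y}\int|\nu-\bar\nu|\,du\leq\Delta_N(\nu)\leq\delta.\]
Since $\nu^*(\xi',i',u')>0$, the set $F=\{y\in\Omega_N:\nu(\xi',y,u')>0\}$ contains at least $i'$ words. Hence the proportion of letters of $\mathcal A_N$ that occur in some word of $F$ is at least $(i'/D)^{1/q}$. By averaging, some fixed letter $a_N$ occurs in a word of $F$ with probability at least
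\[\E(i'/D)^{1/q}\geq\int_0^1x^{1/q}\,dx-\delta=\frac q{q+1}-\delta.\]
Choose $\eta_N'\in F$, containing $a_N$ whenever possible, and put $\eta'=(\xi',\eta_N')$.
\end{proof}

\begin{lemma}\label{select}
Let $\eta$ be uniform on $\Omega$, let $\theta$ be an independent, finitely valued random variable, and let $g=g(\eta,\theta)\in\R^d$. Let $\tau>0$, and suppose that $\E|g-g^{(k)}|^2\leq\tau^4$ for $k=1,\ldots,N$. Then there are letters $a_k\in\mathcal A_k$ and another law $\PP'$ for $(\eta,\theta)$ such that, for all $k$ and $i$,
\[\PP'(a_k\text{ occurs in }\eta_k)\geq\frac q{q+1}-2\tau,\qquad\E'g_i\leq\E g_i+\tau.\]
\end{lemma}
\begin{proof}
Let $\varphi(x)=\prod_i\tau^{-1/2}\cos(\pi x_i/2\tau)$ on $(-\tau,\tau)^d$, and $\varphi=0$ elsewhere. Then $\|\varphi\|_{L^2}=1$. The partial derivatives of $\varphi$ are orthogonal in $L^2$ and have norm $\pi/2\tau$. So, by the Cauchy--Schwarz inequality,
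\[\frac12\int|\varphi(x)^2-\varphi(x-v)^2|\,dx\leq\|\varphi-\varphi(\cdot-v)\|_{L^2}\leq\frac{\pi|v|}{2\tau}.\]
Let $\zeta$ be an independent vector with density $\varphi^2$, put $u=(\theta,g+\zeta)$, and let $\nu$ be the density of $(\eta,u)$. Then $\Delta_k(\nu)\leq\frac\pi{2\tau}\E|g-g^{(k)}|\leq2\tau$. Apply Lemma \ref{sort} and write $u'=(\theta',x')$. Since $\nu(\eta',u')>0$, we have $g_i(\eta',\theta')\leq x_i'+\tau$. Moreover $\E x_i'=\E(g_i+\zeta_i)=\E g_i$. Take $\PP'$ to be the law of $(\eta',\theta')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that all probabilities are rational. Indeed, a small change of the probabilities preserves the set of outcomes and the ranks of the $\E X_k$, and requires only a small increase of $t$. So we may write $X_k=X_k(\eta_k)$, with $\eta_k$ uniform on a finite set $\mathcal A_k$.

Let $\tau=1/20$, and take $z=z^\theta$ from Lemma \ref{uniform} with $\delta=\tau^4$. Apply Lemma \ref{select} with $q=1$ and $g_k=1-z_k$. Then
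\[\E'\big(z_k\one_{\eta_k=a_k}\big)\geq\frac12-2\tau-(\tau^4+\tau)\geq\frac14.\]
Consequently,
\[\frac14\sum_kX_k(a_k)\leq\E'\sum_kz_kX_k(\eta_k)\leq C_\delta\Big(1+\frac{\log r}p\Big)tI.\qedhere\]
\end{proof}

For Theorem \ref{sharp} we need two more lemmas.

\begin{lemma}[Cohen \cite{Cohen}, Br\"and\'en \cite{Branden}]\label{CB}
If $\|\E S\|\leq\mu$ and $\E\tr X_k\leq\alpha$ for all $k$, then $\|S\|\leq(\sqrt\mu+\sqrt\alpha)^2$ with positive probability.
\end{lemma}

This is usually stated for $\E S=I$. The form above follows by scaling and adding deterministic summands of small trace.

\begin{lemma}\label{stable}
Let $p\geq3$ and $g_l=(\tr X_lS^{p-1})^{1/2}$ for $l=1,\ldots,N$. Then
\[\E|g-g^{(k)}|^2\leq2(p+1)\,\E g_k^2.\]
\end{lemma}
\begin{proof}
Put $a=(p-1)/2\geq1$ and $S_0=S-X_k$. Note that $g_l=|S^aX_l^{1/2}|_2$. Define $g_k^-=0$, and $g_l^-=|S_0^aX_l^{1/2}|_2$ for $l\neq k$. By the triangle inequality,
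\[|g-g^-|^2\leq g_k^2+\tr S_0(S^a-S_0^a)^2.\]
For $x,y\geq0$ we have
\[y(x^a-y^a)^2\leq x^p-y^p-py^{p-1}(x-y),\]
because the right side minus the left side equals
\[(x^{2a}-y^{2a})(x-y)+2y^{a+1}\big(x^a-y^a-ay^{a-1}(x-y)\big).\]
Take orthonormal bases with $Su_i=x_iu_i$ and $S_0v_j=y_jv_j$. Apply the scalar inequality to $(x_i,y_j)$, multiply by $|\langle u_i,v_j\rangle|^2$ and sum. This gives
\[\tr S_0(S^a-S_0^a)^2\leq\tr S^p-\tr S_0^p-p\tr X_kS_0^{p-1}\leq p\,g_k^2,\]
where we used $\tr S^p-\tr S_0^p\leq p\tr X_kS^{p-1}$, which holds by convexity. Now use \eqref{var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Put
\[\rho=\epsilon/10,\quad q=\lceil2/\rho\rceil,\quad\tau=\rho/20,\quad\delta=\tau^4/3,\quad K=C_\delta(1+1/\epsilon).\]
Let $b=qm$, where the integer $m$ is so large that $(\sqrt{2K}+1)/\sqrt m\leq\rho$, that $2/b\leq\delta$, and that $2(p+1)(1+\rho)^{-p}\leq\delta$ for all $p\geq b$.

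Rescale so that $t=1/(1+\rho)$. As before, we may assume that each $X_k$ is defined on a finite set with the uniform measure. Let $\mathcal A_k$ be the set of $m$-tuples from this set. A uniform word $\eta_k\in\mathcal A_k^q$ then encodes $b$ independent copies of $X_k$, and hence $Y_k$.

By \eqref{sub}, Lemma \ref{uniform} applies to $Y_1,\ldots,Y_N$. It gives $z=z^\theta$ with $\sum_kz_kY_k\leq KI$ and expected costs at most $\delta$. Let $g_k=(\tr Y_kT^{p-1})^{1/2}$, and let $\chi_k$ be the indicator of the event on which $Y_k$ was replaced by $0$. Consider the vector with the $3N$ nonnegative coordinates $1-z_k$, $g_k$, $\chi_k$. Each coordinate has mean at most $\tau$. By Lemma \ref{stable}, resampling one word changes this vector by at most $3\delta=\tau^4$ in mean square. Apply Lemma \ref{select} to it, and let
\[G_k=\{a_k\text{ occurs in }\eta_k,\ z_k\geq\tfrac12,\ g_k\leq1,\ \chi_k=0\}.\]
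By Markov's inequality, $\PP'(G_k)\geq\frac q{q+1}-10\tau\geq1-\rho$.

Let $X_{k,1},\ldots,X_{k,m}$ be the values of $X_k$ listed in $a_k$. On $G_k$ we have $\sum_iX_{k,i}\leq Y_k$. Let $V$ be the deterministic block row with blocks $X_{k,i}^{1/2}$. Let $D$ be the random block diagonal projection whose block with index $(k,i)$ is $\one_{G_k}I$. Then $VDV^*\leq T$ and $VDV^*\leq2KI$. With $P=\one_{(1,\infty)}(T)$, write
\[V\,\E'D=V_0+V_1,\qquad V_0=\E'(P^\perp VD),\qquad V_1=\E'(PVD).\]
We have $\|V_0\|\leq1$ and $\|V_1\|^2\leq2K$. Since $P\leq T^{p-1}$, the blocks $B_{k,i}$ of $V_1$ satisfy
\[\sum_{i=1}^m|B_{k,i}|_2^2\leq\E'\big(\one_{G_k}\tr PY_k\big)\leq\E'\big(\one_{G_k}g_k^2\big)\leq1.\]

Let $i_1,\ldots,i_N$ be independent and uniform on $\{1,\ldots,m\}$. Lemma \ref{CB} applies to the matrices $B_{k,i_k}B_{k,i_k}^*$ with $\mu=2K/m$ and $\alpha=1/m$. So for some choice of the $i_k$, the block row $(B_{k,i_k})_k$ has norm at most $\rho$. Restrict the identity $V\,\E'D=V_0+V_1$ to the blocks $(k,i_k)$ and use $\E'D\geq(1-\rho)I$. We conclude that
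\[\Big\|\sum_kX_{k,i_k}\Big\|\leq\frac{(1+\rho)^2}{(1-\rho)^2}=\frac{(1+\rho)^3}{(1-\rho)^2}\,t\leq(1+\epsilon)t.\qedhere\]
\end{proof}

\section{Proof of the corollaries}
We first estimate the moments in \eqref{local}. Part (ii) below is a counterpart of the scalar comparison in \cite{Boedihardjo} for a single term of $\E\tr S^p$.

\begin{lemma}\label{moments}
Let $p\geq1$ be an integer and let $\|\E S\|\leq\mu$, where $\mu>0$. Let $\beta_j$ be the largest value of $\|S_A\|$ over all outcomes and all $A$ with $|A|\leq j$.
\begin{enumerate}
\item[(i)] $\E\tr X_kS^{p-1}\leq(\E\tr X_k)(\sqrt\mu+\sqrt{\beta_p})^{2(p-1)}$.
\item[(ii)] If all the summands are contractions and $\Pi$ is a Poisson variable with mean $\mu$, then
\[\E\tr X_kS^{p-1}\leq(\E\tr X_k)\,\E\big[\Pi^{p-1}\big(1+(\Pi-\mu)^2/\mu\big)\big].\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the space of $n\times n$ matrix valued functions of $(X_1,\ldots,X_N)$, with inner product $\E\tr\phi^*\psi$. Random matrices act on it by left multiplication. Let $E_l$ be the orthogonal projection that averages over $X_l$, and let $D_l=1-E_l$. We use the Hoeffding decomposition $\mathcal H=\bigoplus_A\mathcal H_A$, where $\mathcal H_A$ is the range of $\prod_{l\in A}D_l\prod_{l\notin A}E_l$, and we put $\mathcal H_j=\bigoplus_{|A|=j}\mathcal H_A$.

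Define $U,W:\mathcal H\to\mathcal H^N$ by $U\psi=(X_l^{1/2}E_l\psi)_l$ and $W\psi=(X_l^{1/2}D_l\psi)_l$. Then $S=(U+W)^*(U+W)$. The operators $U^*U=\sum_l(\E X_l)E_l$ and $W^*W=\sum_lD_lX_lD_l$ preserve every $\mathcal H_A$. The first has norm at most $\mu$. On $\mathcal H_A$ the second is the compression of $S_A$, so it has norm at most $\beta_{|A|}$ there. Finally, $U^*W=\sum_lE_lX_lD_l$ maps $\mathcal H_j$ into $\mathcal H_{j-1}$, with norm at most $\sqrt{\mu\beta_j}$. In particular, $S$ is block tridiagonal.

Take $\psi=X_k^{1/2}=\psi_0+\psi_1\in\mathcal H_0\oplus\mathcal H_1$. Then $\|\psi\|^2=\E\tr X_k$ and $\langle\psi,S^{p-1}\psi\rangle=\E\tr X_kS^{p-1}$. The last quantity is unchanged if $S$ is compressed to $\bigoplus_{j\leq p}\mathcal H_j$. This compression has norm at most $(\sqrt\mu+\sqrt{\beta_p})^2$, which proves (i).

In (ii) we have $\beta_j\leq j$. So the norms of the blocks of $S$ are bounded by the entries of the symmetric tridiagonal matrix $J$ with $J_{jj}=\mu+j$ and $J_{j-1,j}=\sqrt{\mu j}$. Thus $\langle\psi,S^{p-1}\psi\rangle\leq\langle x,J^{p-1}x\rangle$, where $x=(\|\psi_0\|,\|\psi_1\|,0,\ldots)$. Now $J$ is the matrix of multiplication by $\Pi$ in the basis of orthonormal Charlier polynomials, the first two of which are $1$ and $(\Pi-\mu)/\sqrt\mu$. Hence
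\[\langle x,J^{p-1}x\rangle=\E\Big[\Pi^{p-1}\Big(\|\psi_0\|+\|\psi_1\|\frac{\Pi-\mu}{\sqrt\mu}\Big)^2\Big],\]
and (ii) follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{reduce}
Suppose that $\rank X_k\leq r$ and $\|X_k\|\leq L$ for all $k$. Then there are independent $X_1',\ldots,X_N'$ such that every value of $X_k'$ is a value of $X_k$, $\rank\E X_k'\leq r^2$, and $\|\sum_k\E X_k'\|\leq2\|\E S\|+2L$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{CB}, with $\alpha=L$, to the family consisting of $r$ independent copies of each $X_k/r$. The resulting outcome lists $r$ values of each $X_k$. Let $X_k'$ be a uniformly random entry of this list.
\end{proof}

\begin{proof}[Proof of Corollary \ref{kappa}]
By Lemma \ref{reduce}, it suffices for the upper bound to treat contractions of rank at most $r$ with $\rank\E X_k\leq r^2$ and $\|\E S\|\leq4$. Fix $\epsilon\in(0,1/2)$, take $b$ from Theorem \ref{sharp}, and let $p=\lceil\log r\rceil$. For large $r$ we have $p\geq\max(b,\epsilon\log r^2)$. Lemma \ref{moments}(ii), applied to all $bN$ copies with $\mu=4b$, gives
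\[\E\tr Y_kT^{p-1}\leq br\big((1+\mu)\E\Pi^{p-1}+\mu^{-1}\E\Pi^{p+1}\big).\]
For every $\sigma>0$ we have $\E\Pi^j\leq(j/e\sigma)^j\exp(\mu e^\sigma)$. Choose $e^\sigma=p/\log p$. Since $r^{1/p}\leq e$, we get
\[\big(\E\tr Y_kT^{p-1}\big)^{1/p}\leq(1+o(1))\frac p{\log p}\]
as $r\to\infty$ with $\epsilon$ fixed. Theorem \ref{sharp} now gives $\kappa(r)\leq(1+\epsilon+o(1))\log r/\log\log r$.

For the lower bound, let $\xi_1,\ldots,\xi_N$ be independent and uniform on $\{1,\ldots,N\}$. On the space with basis indexed by $x\in\{1,\ldots,N\}^N$, let $X_k$ be the coordinate projection onto $\{x:x_k=\xi_k\}$. Then $\rank X_k=N^{N-1}$ and $\E S=I$, while $\|S\|=N$ for every outcome. So $\kappa(r)\geq N$ whenever $N^{N-1}\leq r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{subsums}]
We may assume $\beta>0$. Put $\mu=2\|\E S\|+2\beta$ and pass to the matrices $X_k'$ of Lemma \ref{reduce}. Let $p=\lfloor1+\log r\rfloor$. By Lemma \ref{moments}(i) and \eqref{sub}, they satisfy \eqref{hyp} with $t=e(\sqrt\mu+\sqrt\beta)^2$. Apply Theorem \ref{main} with $r^2$ in place of $r$.
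\end{proof}

\begin{proof}[Proof of Corollary \ref{paving}]
Let $\epsilon\in(0,1)$. It suffices to obtain blocks of norm at most $C\epsilon$. Take $b$ from Theorem \ref{sharp} and an integer $\ell>\max(b^3,2b/\epsilon^2)$. Put
\[B_k=\bigoplus_{i\leq s,\ \pm}(I\pm H_i)^{1/2}e_ke_k^*(I\pm H_i)^{1/2},\qquad X_k=e_{\xi_k}e_{\xi_k}^*\otimes B_k,\]
where the labels $\xi_k$ are independent and uniform on $\{1,\ldots,\ell\}$. Then $\tr X_k=2s$, $\rank\E X_k\leq2s\ell$ and $\|\E S\|\leq2/\ell$. The labels define a partition, and $\|S\|-1$ is the largest norm of a corresponding diagonal block of one of the $H_i$.

There is an integer $p\leq K\log2s$, with $K$ depending only on $\epsilon$, such that $p\geq\max(b,\log2s\ell)$ and $(2sb)^{1/p}\leq1+\epsilon$. Set $\gamma=\epsilon/K$, so that all entries of the $H_i$ have modulus at most $\epsilon/p$. In Theorem \ref{sharp}, replace $Y_k$ by $0$ when two of its $b$ labels coincide. This event has probability at most $b^2/\ell<1/b$. A sum of at most $p$ of the $Y_k$ is then a direct sum of matrices $\sum_{k\in A}B_k$ with $|A|\leq p$, so its norm is at most $1+\epsilon$. Also $\|\E T\|\leq\epsilon^2$. By Lemma \ref{moments}(i), applied to the $Y_k$, we may take $t=(1+\epsilon)(\epsilon+\sqrt{1+\epsilon})^2$. Hence $\|S\|\leq1+C\epsilon$ for some choice of labels.
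\end{proof}

To see that the order $1/\log2s$ is optimal, fix $\ell$ and let $N=q\ell$. Consider the projections $q^{-1}\one_A\one_A^*$, where $A$ runs over the $q$-element subsets of $\{1,\ldots,N\}$. There are $s\leq(e\ell)^q$ of them, and their entries are at most $1/q\leq\log(2e\ell)/\log2s$. Every partition into at most $\ell$ sets has a part containing some $A$, and the corresponding block has norm $1$.

\end{document}
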